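# Sparse block steepest descent and selected configuration interaction: support bounds from best $N$-term approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze block steepest descent iterations with sparse iterates for a symmetric positive definite pair $(A,M)$. An index joins the support only if its residual entry is at least $\gamma$ times the largest one, and only when the residual on the present support is sufficiently small. Selected configuration interaction with a relative selection threshold is a special case.

Let $\kappa$ be the condition number of $A$. Let $\Lambda$ exceed the wanted initial Ritz values by a relative margin $g$, and let $m$ eigenvalues lie below $\Lambda$. Suppose that $N$ common coordinates suffice to approximate the $m$ eigenvectors with total error $\varepsilon/\sqrt6$. We prove that the iteration then reaches the residual tolerance $\varepsilon\le1$ with at most $264\,m^2\kappa N/(g\gamma^2)$ new indexes per wanted eigenpair. The eigenvalues need not be separated, the start need not be close to an eigenvector, and no index is ever discarded.

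A second estimate applies to a Ritz value between two consecutive eigenvalues and compares it with the Ritz values of an arbitrary set of $N$ coordinates. For $m=1$ the order $\kappa N/(g\gamma^2)$ cannot be improved.

**Key words.** Block steepest descent, Rayleigh–Ritz procedure, selected configuration interaction, greedy algorithm, best $N$-term approximation, cluster robustness.

## 1. Introduction

In molecular electronic structure theory a few eigenpairs are required of a symmetric problem

$$Ax_i=\lambda_iMx_i \tag{1.1}$$

whose dimension grows combinatorially with the numbers of electrons and orbitals. Often not even one full vector can be stored. *Selected configuration interaction* (selected CI) methods [8, 10, 11] therefore work on a small set of coordinates. They compute Ritz pairs there, add coordinates for which the residual or a related quantity is large, and repeat. A similar method for localized eigenvectors is proposed in [9].

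The scarce resource is the number of coordinates. The basic question is thus whether the greedy choice can compete with the best choice. If some unknown set of $N$ coordinates yields a certain accuracy, does the iteration reach a comparable accuracy with $O(N)$ coordinates?

### 1.1. Gradient iterations and greedy selection

For iterations with full vectors, the following sharp estimate is due to Neymeyr and Zhou [13, Theorem 3.3].

**Theorem 1.1.** *Let $A,M\in\mathbb R^{n\times n}$ be symmetric positive definite with simple eigenvalues $\lambda_1<\dots<\lambda_n$. Let $\operatorname{span}\{V\}$ contain no eigenvector, and let its $j$th Ritz value $\theta$ lie in $(\lambda_m,\lambda_{m+1})$. Then the $j$th Ritz value $\theta'$ in $\operatorname{span}\{V,A^{-1}MV\}$ satisfies*

$$\frac{\theta'-\lambda_m}{\lambda_{m+1}-\theta'}\le\Big(\frac{q}{2-q}\Big)^2\frac{\theta-\lambda_m}{\lambda_{m+1}-\theta},\qquad q=\frac{\lambda_m(\lambda_n-\lambda_{m+1})}{\lambda_{m+1}(\lambda_n-\lambda_m)} .$$

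The motivation in [13] is storage efficiency, and the authors point out that estimates of this form cannot express cluster robustness. Cluster robust estimates for full vectors were given later in [18, 19]. All these results count iteration steps.

Steepest descent with respect to the $\ell^1$-norm moves along a coordinate with the largest residual entry. For linear systems, this choice combined with a Galerkin solve is known as orthogonal matching pursuit. Its number of steps is $O(\kappa N\log(1/\varepsilon))$ by [14]. Zhang [17] replaced the logarithm of the accuracy by a logarithm of $\kappa$; see also [4]. These proofs use convexity and a fixed vector to be approximated.

Neither is available for (1.1). Higher eigenvectors are saddle points of the Rayleigh quotient, and inside a cluster a single new coordinate can turn a Ritz vector through a large angle. The closest results for eigenproblems are the following.

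- Cancès, Ehrlacher and Lelièvre [3] prove convergence of greedy algorithms, without a comparison to best $N$-term approximation.
- Dahmen, Rohwedder, Schneider and Zeiser [5] obtain optimal algebraic rates, including work bounds, for a simple smallest eigenvalue. Their method uses a good initial vector and repeated coarsening.
- The truncated power method of Yuan and Zhang [16] requires a spectral gap, a good start and the support size as an input.
- The optimal rates for adaptive plane waves [6] and adaptive finite elements [1, 7] concern complete eigenspaces or separated clusters and a sufficiently rich initial space.

We know of no bound that compares the support produced by selected CI with the best possible support, even for the ground state.

### 1.2. Aim of this paper

Theorem 3.1 gives such bounds for a class of iterations that ranges from block steepest descent with truncated gradients to selected CI. The selection must obey a relative threshold, and the eigenproblem on the current support must be solved to the accuracy stated in (2.2) and (3.1). No decay of the matrix entries is assumed.

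The first part of the theorem bounds the support needed to reach a residual tolerance. It holds for any Ritz index and any start, provided that only finitely many eigenvalues lie below a freely chosen level $\Lambda$ above the wanted initial Ritz values. The comparison is with the eigenvectors below $\Lambda$. Their number enters the constant, but their spacing does not. The bound is linear in $N$, so it covers algebraic decay, exponential decay and exact sparsity alike.

The second part is a sparse counterpart of Theorem 1.1 for a Ritz value in $(\lambda_m,\lambda_{m+1})$. For the ground state and a start below $\lambda_2$, it shows that $O(N/\delta)$ selected indexes give an eigenvalue error within a factor $1+\delta$ of that of the best $N$ coordinates, for $0<\delta\le1$. Here the constant depends on $\kappa$, on $\gamma$ and on the position of the initial value in $(\lambda_1,\lambda_2)$.

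The proofs do not follow an individual eigenvector. They show that too many selections would produce a bounded matrix with low-rank corner blocks whose entries have an impossibly large absolute sum.

### 1.3. Notation and overview

Vectors are real and belong to $\ell^2(\mathcal I)$ for a finite or countable set $\mathcal I$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm, $e_t$ for the coordinate vectors and $u(t)=(u,e_t)$. Further, $\|u\|_\infty=\max_t|u(t)|$ and $\|u\|_A^2=(u,Au)$. The space of vectors supported in $S\subseteq\mathcal I$ is $\ell^2(S)$, and $u|_S$ is obtained from $u$ by setting all other entries to zero. For a bilinear form $b$ we abbreviate $b(u)=b(u,u)$.

Section 2 describes the iteration. Section 3 contains the estimates and their proofs. Section 4 shows that the bound is sharp for $m=1$ and that the threshold rule cannot be replaced by doubling the support.

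## 2. Subspace iteration on growing index sets

Let $A$ and $M$ be bounded symmetric operators with $(u,Mu)>0$ for $u\neq0$ and

$$\kappa^{-1}\|u\|^2\le(u,Au)\le\|u\|^2 . \tag{2.1}$$

The upper bound is a normalization, since $A$ and $M$ may be multiplied by a common factor. Any diagonal preconditioning is assumed to have been applied already.

**Algorithm 1. Sparse block steepest descent iteration.**

*Require:* a finite set $S_0$, an $s$-dimensional subspace $\mathcal V_0\subseteq\ell^2(S_0)$, a nonempty set $J\subseteq\{1,\dots,s\}$ of wanted Ritz indexes, and parameters $\gamma\in(0,1]$, $\omega>0$, $\varepsilon\ge0$.

For $k=0,1,\dots$ carry out the following steps.

1. **Residuals.** Let $\theta_1^{(k)}\le\dots\le\theta_s^{(k)}$ be the Ritz values in $\mathcal V_k$, with $A$-orthonormal Ritz vectors $v_j^{(k)}$. Put $r_j^{(k)}=Av_j^{(k)}-\theta_j^{(k)}Mv_j^{(k)}$. Call $j\in J$ *active* if $\|r_j^{(k)}\|>\varepsilon$. Stop if no $j$ is active.

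2. **Selection.** For each active $j$ with
$$\|r_j^{(k)}|_{S_k}\|\le\omega\,\|r_j^{(k)}\|_\infty, \tag{2.2}$$
choose a nonempty set of indexes $t$ satisfying
$$|r_j^{(k)}(t)|\ge\gamma\,\|r_j^{(k)}\|_\infty . \tag{2.3}$$
These indexes are said to be *selected for $j$*. Add all selected indexes to $S_k$ to obtain $S_{k+1}$.

3. **Rayleigh–Ritz step.** Choose a subspace $\mathcal W_k$ with
$$\mathcal V_k+\operatorname{span}\{r_1^{(k)}|_{S_{k+1}},\dots,r_s^{(k)}|_{S_{k+1}}\}\subseteq\mathcal W_k\subseteq\ell^2(S_{k+1}).$$
Let $\mathcal V_{k+1}$ be spanned by Ritz vectors for the $s$ smallest Ritz values in $\mathcal W_k$.

Since $\mathcal V_k\subseteq\mathcal W_k$, each $\theta_j^{(k)}$ is nonincreasing in $k$.

The smallest admissible $\mathcal W_k$ gives block steepest descent with gradients truncated to the current support. The support grows only when the part of the gradient inside it has become small.

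The largest choice, $\mathcal W_k=\ell^2(S_{k+1})$, gives selected CI if $\mathcal V_0$ is also obtained by the Rayleigh–Ritz procedure in $\ell^2(S_0)$. Then all residuals vanish on $S_k$, so (2.2) holds for every $\omega$.

The perturbative selection criterion of the CIPSI method [8, 11] fits into this setting. Let $H$ be the Hamiltonian matrix, shifted to be positive definite, and let $D$ be its diagonal. Up to a common factor, take $A=D^{-1/2}HD^{-1/2}$ and $M=D^{-1}$. The second-order energy contribution of an index $t\notin S_k$ is then proportional to $r(t)^2D_{tt}/(D_{tt}-\theta)$. If $S_0$ contains all $t$ with $D_{tt}<2\theta_s^{(0)}$, the last quotient lies in $[1,2]$. Selecting indexes whose contribution is at least $\gamma_0^2$ times the largest one therefore gives (2.3) with $\gamma=\gamma_0/\sqrt2$.

## 3. Convergence analysis

Fix a number $\Lambda>\max_{j\in J}\theta_j^{(0)}$. We assume that the spectral subspace $\mathcal E$ of $A^{-1}M$ for the interval $(1/\Lambda,\infty)$ has a finite dimension $m$. This is automatic for matrices and for compact $M$. Thus $\mathcal E$ is spanned by $A$-orthonormal eigenvectors $x_1,\dots,x_m$ with eigenvalues $\lambda_1\le\dots\le\lambda_m<\Lambda$. The min-max principle gives $m\ge\max J$ and $\theta_j^{(k)}\ge\lambda_j$ for $j\in J$.

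Throughout this section we assume that

$$\omega\le\frac\gamma8\sqrt{\frac g\kappa},\qquad\text{where}\quad g=1-\frac1\Lambda\max_{j\in J}\theta_j^{(0)} . \tag{3.1}$$

For selected CI this is no restriction. For a finite set $T\subseteq\mathcal I$ put

$$\sigma_i(T)=\min_{y\in\ell^2(T)}\|x_i-y\|_A .$$

**Theorem 3.1.** *Consider Algorithm 1 under the above assumptions. Let $j\in J$, let $T\subseteq\mathcal I$ be any set with $N\ge1$ elements, and put*

$$K=\frac{\kappa N}{g\gamma^2}.$$

1. *Residual estimate: Let $0<\varepsilon\le1$ and $d_i=\min\{|1-\lambda_i/\theta|:\ \lambda_j\le\theta\le\theta_j^{(0)}\}$. If*
$$\sum_{i=1}^m\frac{\sigma_i(T)^2}{\varepsilon^2+d_i^2}\le\frac16, \tag{3.2}$$
*then at most $264\,m^2K$ indexes are selected for $j$ during the whole iteration.*

2. *Ritz value estimate: Let $\varepsilon\ge0$ and $N\ge m$, and let $\nu_1\le\dots\le\nu_m$ be the $m$ smallest Ritz values in $\ell^2(T)$. For $\vartheta>\nu_m$ put*
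$$\varphi=\prod_{i=1}^m\frac{\vartheta-\nu_i}{\vartheta-\lambda_i}\in(0,1].$$
*Then the number of indexes selected for $j$ in steps with $\theta_j^{(k)}\ge\vartheta$ is at most*
$$\bigg(256\,m^2+\frac{8m}{\varphi}\Big(\frac{\theta_j^{(0)}}{\lambda_1}\Big)^2\bigg)K . \tag{3.3}$$

In part 1 the number $g$ is not a spectral gap. For matrices one may always take $g=1/2$, and $m$ then counts the eigenvalues below twice the largest wanted initial Ritz value. The set $J$ may cut through a cluster or a multiple eigenvalue.

Condition (3.2) holds whenever $\sum_i\sigma_i(T)^2\le\varepsilon^2/6$. The weights show that an eigenvector with $d_i>0$ is needed only to an accuracy independent of $\varepsilon$. The eigenvectors with $d_i=0$ cannot be left out. For example, if the pair is block diagonal and $S_0$ lies in one block, then the iteration never leaves that block, and $\theta_j^{(k)}$ may converge to an eigenvalue above $\lambda_j$.

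Part 2 has content only if $\theta_j^{(0)}>\lambda_m$. It is meant for $\theta_j^{(0)}\in(\lambda_m,\lambda_{m+1})$ with $\Lambda=\lambda_{m+1}$, so there $g$ does measure the distance to the next eigenvalue. The eigenvalues $\lambda_1,\dots,\lambda_m$ may still be arbitrarily clustered.

For the proof we fix $j$ and write $\theta_k,v_k,r_k$ for $\theta_j^{(k)},v_j^{(k)},r_j^{(k)}$. Let $a(u,u')=(u,Au')$, let $P$ be the $a$-orthogonal projector onto $\mathcal E$, and let $Q=I-P$. The ranges of $P$ and $Q$ are also $M$-orthogonal, and $a(Qu)\ge\Lambda(Qu,MQu)$. Define

$$g_k=1-\frac{\theta_k}\Lambda\ge g,\qquad b_k(u,u')=a(u,u')-\theta_k(Qu,MQu'),\qquad c_k=\frac{b_k}{g_k}.$$

Making an indefinite form positive by a finite-rank term is a standard device. It turns $r_k$ into the residual of a definite linear problem whose solution moves within $\mathcal E$. The scaling by $g_k$ makes the resulting inner products monotone.

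**Lemma 3.2.** *For all $u$ and $k$,*

$$g_k\,a(u)\le b_k(u)\le a(u),\qquad a(u)\le c_{k+1}(u)\le c_k(u). \tag{3.4}$$

*Moreover, with $\eta_{k,i}=(\theta_k/\lambda_i)\,a(v_k,x_i)$ and $w_k=\sum_{i=1}^m\eta_{k,i}x_i$,*

$$(r_k,u)=b_k(v_k-w_k,u). \tag{3.5}$$

*Proof.* The form $f(u)=a(u)/\Lambda-(Qu,MQu)$ is nonnegative, and $c_k=a+(\theta_k/g_k)f$. The numbers $\theta_k/g_k$ are positive and nonincreasing. Together with the evident bound $b_k\le a$, this gives (3.4).

Next, $b_k(v_k,u)=a(v_k,u)-\theta_k(Qv_k,Mu)$ and $b_k(w_k,u)=a(w_k,u)=\theta_k(Pv_k,Mu)$. Subtraction gives (3.5). ∎

The second tool is a matrix inequality. Its first step, which bounds the sum along a diagonal by a sum of singular values, is borrowed from the estimate of an impulse response by Hankel singular values in systems theory; see Boyd and Doyle [2].

**Lemma 3.3.** *Let $H\in\mathbb R^{p\times N}$ and $N\ge n_1\ge\dots\ge n_p\ge0$. Suppose that, for each $l$, the submatrix formed by the first $l$ rows and the first $n_l$ columns has rank at most $m$. Then, with the spectral norm $\|H\|$,*

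$$\sum_{l=1}^p\sum_{i=1}^{n_l}|H_{li}|\le2m\|H\|\sqrt{pN}.$$

*Proof.* Denote the sum by $\Sigma$. Consider the positions $(l,i)$ with $i\le n_l$ on one diagonal $l-i=\text{const}$. If $l$ is the last row that occurs, they all lie in the leading $l\times n_l$ submatrix $H'$. They occupy distinct rows and distinct columns. Their absolute sum therefore equals $\operatorname{trace}(Z^TH')$ for a matrix $Z$ of signs and zeros with $\|Z\|\le1$. This is at most the sum of the singular values of $H'$, hence at most $m\|H\|$. Summing over the diagonals gives

$$\Sigma\le m\|H\|(p+N). \tag{3.6}$$

Now let $E$ be the $N\times p$ matrix with all entries equal to $(pN)^{-1/2}$. It has rank one and norm one. The $pN\times pN$ matrix $H\otimes E$ satisfies the hypothesis if each of the $N$ copies of row $l$ is given the length $pn_l$. Its norm is $\|H\|$, and its sum is $\sqrt{pN}\,\Sigma$. Applying (3.6) to it yields $\sqrt{pN}\,\Sigma\le2m\|H\|pN$. ∎

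We can now prove the central step. Apart from $O(m^2K)$ exceptions, every selection is charged to the approximation errors of the eigenvectors, and the total charge is bounded.

Let $\mathcal D_k$ be the set selected for $j$ in step $k$, which may be empty, and let $\mathcal D=\bigcup_k\mathcal D_k$. Since $\omega<\gamma$, conditions (2.2) and (2.3) imply $\mathcal D_k\cap S_k=\emptyset$. Each $t\in\mathcal D$ thus belongs to exactly one step $k(t)$.

**Theorem 3.4.** *Let $T$, $N$, $K$ be as in Theorem 3.1, and let $y_1,\dots,y_m\in\ell^2(T)$ be arbitrary. There are a set $\mathcal D'\subseteq\mathcal D$ with at most $256\,m^2K$ elements and numbers $\xi_{t,i}$ with*

$$\sum_{t\in\mathcal D}\xi_{t,i}^2\le b_0(x_i-y_i),\qquad i=1,\dots,m, \tag{3.7}$$

*such that, for $t\in\mathcal D\setminus\mathcal D'$ and $k=k(t)$,*

$$(r_k,u)^2\le8K\,b_k(u)\Big(\sum_{i=1}^m\eta_{k,i}\xi_{t,i}\Big)^2\qquad\text{for all }u\in\ell^2(S_k\cup T). \tag{3.8}$$

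*Proof.* Put $\mathcal Y=\operatorname{span}\{y_1,\dots,y_m\}$ and $\mathcal U_k=\ell^2(S_k)+\mathcal Y$. These spaces increase with $k$. Let $\Pi_k$ be the $c_k$-orthogonal projector onto $\mathcal U_k$. For $t\in\mathcal D_k$ define

$$h_t=\Pi_ke_t,\qquad z_t=e_t-h_t .$$

Then $z_t$ lies in $\mathcal U_{k+1}$ and is $c_k$-orthogonal to $\mathcal U_k$. By (2.1) and (3.4),

$$\kappa^{-1}\|u\|^2\le c_k(u)\le g_k^{-1}\|u\|^2 . \tag{3.9}$$

*Step 1: the vectors $h_t$ form a bounded system.* Take finitely many coefficients $\alpha_t$ and put $u_k=\sum_{k(t)\le k}\alpha_tz_t$, with $u_{-1}=0$. The increment

$$u_k-u_{k-1}=(I-\Pi_k)\sum_{t\in\mathcal D_k}\alpha_te_t$$

is $c_k$-orthogonal to $u_{k-1}\in\mathcal U_k$. Hence

$$c_k(u_k)\le c_k(u_{k-1})+g^{-1}\sum_{t\in\mathcal D_k}\alpha_t^2 .$$

As the forms $c_k$ decrease, induction gives $c_k(u_k)\le g^{-1}\sum_t\alpha_t^2$. By (3.9), $\|\sum_t\alpha_tz_t\|^2\le(\kappa/g)\sum_t\alpha_t^2$. Since the $e_t$ are orthonormal and $\kappa/g\ge1$, we obtain

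$$\Big\|\sum_t\alpha_th_t\Big\|\le L\Big(\sum_t\alpha_t^2\Big)^{1/2},\qquad L=2\sqrt{\kappa/g}. \tag{3.10}$$

*Step 2: the exceptional set.* Let $\mathcal D'$ consist of all $t\in\mathcal D$ with

$$\sum_{t'\in T\setminus S_{k(t)}}|h_t(t')|\ge\frac\gamma4 .$$

Take $p$ distinct elements $t_1,\dots,t_p$ of $\mathcal D'$, ordered so that $k(t_1)\le\dots\le k(t_p)$. The sets $T\setminus S_k$ decrease, so $T$ has an enumeration $t_1',\dots,t_N'$ in which each of them is an initial segment. Put

$$H_{li}=h_{t_l}(t_i'),\qquad n_l=|T\setminus S_{k(t_l)}| .$$

Then $\|H\|\le L$ by (3.10). The vectors $h_{t_1},\dots,h_{t_l}$ belong to $\mathcal U_{k(t_l)}$, so outside $S_{k(t_l)}$ they agree with vectors of $\mathcal Y$. The leading $l\times n_l$ submatrix of $H$ therefore has rank at most $m$. Lemma 3.3 gives $p\gamma/4\le2mL\sqrt{pN}$, that is,

$$p\le64\,m^2L^2N/\gamma^2=256\,m^2K .$$

This bounds the size of $\mathcal D'$.

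*Step 3: the numbers $\xi_{t,i}$.* For $t\in\mathcal D_k$ set

$$\xi_{t,i}=\sqrt{gg_k}\;c_k(y_i-x_i,z_t).$$

Fix $i$ and write $u=y_i-x_i$. Let $\Pi_k'$ be the $c_k$-orthogonal projector onto $\mathcal U_{k+1}$, and put

$$p_k=(\Pi_k'-\Pi_k)u,\qquad\beta_k=\min_{u'\in\mathcal U_k}c_k(u-u').$$

Pythagoras' theorem and $c_{k+1}\le c_k$ give $c_k(p_k)\le\beta_k-\beta_{k+1}$. For $t\in\mathcal D_k$ we have $z_t=(\Pi_k'-\Pi_k)e_t$, and so $c_k(u,z_t)=c_k(p_k,e_t)$. By (3.9), the $c_k$-Gram matrix of the $e_t$ has norm at most $1/g_k$. Consequently

$$\sum_{t\in\mathcal D_k}\xi_{t,i}^2\le g\,c_k(p_k)\le g(\beta_k-\beta_{k+1}).$$

The sum over $k$ is at most $g\beta_0\le g\,c_0(u)\le b_0(u)$. This is (3.7).

*Step 4: the remaining selections.* Let $t\in\mathcal D_k\setminus\mathcal D'$. The vector $h_t$ is supported in $S_k\cup T$ and satisfies $\|h_t\|\le L$. By (3.1) we have $\omega L\le\gamma/4$. With (2.2) it follows that

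$$|(r_k,h_t)|\le\|r_k|_{S_k}\|\,\|h_t\|+\frac\gamma4\|r_k\|_\infty\le\frac\gamma2\|r_k\|_\infty .$$

Since $r_k(t)=(r_k,h_t)+(r_k,z_t)$, condition (2.3) forces $|(r_k,z_t)|\ge\frac\gamma2\|r_k\|_\infty$. On the other hand, $z_t$ is $b_k$-orthogonal to $v_k$ and to all $y_i$. So (3.5) gives

$$(r_k,z_t)=\sum_i\eta_{k,i}\,b_k(y_i-x_i,z_t)=\sqrt{g_k/g}\,\sum_i\eta_{k,i}\xi_{t,i}.$$

Therefore

$$\|r_k\|_\infty^2\le\frac{4g_k}{g\gamma^2}\Big(\sum_i\eta_{k,i}\xi_{t,i}\Big)^2 .$$

Finally, for $u\in\ell^2(S_k\cup T)$, (2.2) and (3.9) imply

$$(r_k,u)^2\le(N+\omega^2)\|r_k\|_\infty^2\|u\|^2\le\frac{2\kappa N}{g_k}\|r_k\|_\infty^2\,b_k(u).$$

The last two inequalities prove (3.8). ∎

Both parts of the main theorem now follow by choosing the $y_i$ and a test vector $u$.

*Proof (of Theorem 3.1).*

**Part 1.** Let $y_i$ be the best approximation of $x_i$ from $\ell^2(T)$ in the $A$-norm. Then $b_0(x_i-y_i)\le\sigma_i(T)^2$. Let $t\in\mathcal D\setminus\mathcal D'$ and $k=k(t)$, and put $\rho=\|A^{-1}r_k\|_A$. Since $j$ is active, $\rho\ge\|r_k\|>\varepsilon$.

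We have $(r_k,x_i)=(\lambda_i/\theta_k-1)\eta_{k,i}$. Bessel's inequality therefore gives $\sum_id_i^2\eta_{k,i}^2\le\rho^2$. Further, $w_k=P(v_k-A^{-1}r_k)$ and $(v_k,r_k)=0$, so that $\sum_i\eta_{k,i}^2\le1+\rho^2$. As $\varepsilon\le\min\{1,\rho\}$,

$$\sum_i(\varepsilon^2+d_i^2)\,\eta_{k,i}^2\le3\rho^2 . \tag{3.11}$$

Put $y=\sum_i\eta_{k,i}y_i$. By the Cauchy–Schwarz inequality, (3.2) and (3.11),

$$b_k(y-w_k)\le\Big(\sum_i|\eta_{k,i}|\,\sigma_i(T)\Big)^2\le\frac{\rho^2}2 .$$

Testing (3.5) with $A^{-1}r_k$ and using $b_k\le a$ gives $b_k(v_k-w_k)\ge\rho^2$.

Let $u$ be the $b_k$-orthogonal projection of $v_k-w_k$ onto $\ell^2(S_k\cup T)$. This space contains $v_k-y$, so the squared projection error is at most $b_k(y-w_k)\le\rho^2/2$. Hence

$$(r_k,u)=b_k(u)\ge\rho^2/2 .$$

Inserting $u$ into (3.8) and using (3.11) once more, we find

$$\frac{\rho^2}2\le8K\Big(\sum_i\eta_{k,i}\xi_{t,i}\Big)^2\le24K\rho^2\sum_i\frac{\xi_{t,i}^2}{\varepsilon^2+d_i^2}.$$

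Divide by $\rho^2/2$ and sum over $t$. By (3.7) and (3.2), $|\mathcal D\setminus\mathcal D'|\le48K/6=8K$. Thus $|\mathcal D|\le(256m^2+8)K\le264\,m^2K$.

**Part 2.** We may assume $\vartheta\le\theta_0$, since otherwise there is nothing to count. Write $q_\theta(u,u')=a(u,u')-\theta(u,Mu')$. For $\theta\in[\vartheta,\theta_0]$ this form is negative definite on $\mathcal E$ and positive definite on the range of $Q$. These two spaces are $q_\theta$-orthogonal.

Let $\mathcal Y\subseteq\ell^2(T)$ be spanned by Ritz vectors for $\nu_1,\dots,\nu_m$. The form $q_\vartheta$ is negative definite on $\mathcal Y$, so $P$ maps $\mathcal Y$ bijectively onto $\mathcal E$. Hence $\mathcal Y=\{x+Gx:x\in\mathcal E\}$ with a linear map $G$ into the range of $Q$. We apply Theorem 3.4 with $y_i=x_i+Gx_i$.

Let $X=\operatorname{diag}(X_i)$ with $X_i=\vartheta/\lambda_i-1>0$. Let $Z$ be the positive semidefinite Gram matrix of the $Gx_i$ with respect to $q_\vartheta$. Then $X-Z$ is the positive definite Gram matrix of the $y_i$ with respect to $-q_\vartheta$. The $M$-Gram matrix of the $y_i$ is at least $\operatorname{diag}(1/\lambda_i)$. Therefore

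$$\det(X-Z)=\det\big[(y_i,My_l)\big]\prod_i(\vartheta-\nu_i)\ge\prod_i\frac{\vartheta-\nu_i}{\lambda_i}=\varphi\det X .$$

The eigenvalues of $X^{-1}(X-Z)$ lie in $(0,1]$ and have product at least $\varphi$. Each of them is thus at least $\varphi$, which means $Z\le(1-\varphi)X$. Since $q_\theta$ decreases with $\theta$,

$$q_\theta(Gx)\le(1-\varphi)|q_\vartheta(x)|\le(1-\varphi)|q_\theta(x)|\qquad\text{for }x\in\mathcal E,\ \vartheta\le\theta\le\theta_0 . \tag{3.12}$$

In particular, $b_0(x_i-y_i)=q_{\theta_0}(Gx_i)\le X_i$.

Now let $t\in\mathcal D\setminus\mathcal D'$ and $k=k(t)$, with $\theta=\theta_k\ge\vartheta$. Write $x=Pv_k$ and $z=Qv_k$. From $q_\theta(v_k)=0$ and $v_k\neq0$ we get

$$\chi:=q_\theta(z)=|q_\theta(x)|=\sum_i(\theta/\lambda_i-1)\,a(v_k,x_i)^2>0 .$$

This implies

$$\sum_iX_i\,\eta_{k,i}^2\le(\theta_0/\lambda_1)^2\chi . \tag{3.13}$$

The vector $u=z-Gx=v_k-(x+Gx)$ lies both in $\ell^2(S_k\cup T)$ and in the range of $Q$. Hence $q_\theta(u)=b_k(u)$. Polarization and (3.12) give

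$$(r_k,u)=q_\theta(z,u)=\tfrac12\big(q_\theta(z)+q_\theta(u)-q_\theta(Gx)\big)\ge\tfrac12\big(\varphi\chi+b_k(u)\big).$$

So $u\ne0$ and $(r_k,u)^2\ge\varphi\chi\,b_k(u)$. With (3.8) and (3.13) we conclude that

$$\varphi\le8K\Big(\frac{\theta_0}{\lambda_1}\Big)^2\sum_i\frac{\xi_{t,i}^2}{X_i}.$$

By (3.7), $\sum_t\sum_i\xi_{t,i}^2/X_i\le m$. There are therefore at most $8mK(\theta_0/\lambda_1)^2/\varphi$ such indexes $t$. Adding $|\mathcal D'|$ gives (3.3). ∎

### 3.1. Termination and eigenvalue accuracy

The assumptions made at the beginning of Section 3 remain in force. The first consequence is the result stated in the abstract.

**Corollary 3.5.** *Let $0<\varepsilon\le1$, and suppose that some set $T$ of $N$ indexes satisfies $\sum_{i=1}^m\sigma_i(T)^2\le\varepsilon^2/6$. Then Algorithm 1 stops after finitely many steps, and its final support has at most*

$$|S_0|+264\,|J|\,\frac{m^2\kappa}{g\gamma^2}\,N$$

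*elements.*

*Proof.* Part 1 of Theorem 3.1 gives this bound for every $S_k$. Suppose that the algorithm does not stop. Then $S_k=S$ for all large $k$.

We claim that $R_k|_S\to0$, where $V_k$ and $R_k$ are the blocks of Ritz vectors and residuals. Otherwise, along a subsequence, $V_k\to V$ and $R_k\to R$ with $R|_S\ne0$. Let $F(V)$ denote the sum of the Ritz values in $\operatorname{span}\{V\}$. The derivative of $F(V-hR|_S)$ at $h=0$ is $-2\sum_i\theta_i\|r_i|_S\|^2<0$, where $\theta_i$ and $r_i$ are the limiting Ritz values and residuals. By continuity and the choice of $\mathcal W_k$, $F$ drops by a fixed positive amount in infinitely many steps. This is impossible because $F(V_k)$ is positive and nonincreasing.

All residuals lie in the finite-dimensional space $A\ell^2(S)+M\ell^2(S)$. So the maximum norms of the active residuals are bounded away from zero. Hence (2.2) eventually holds for an active $j$, and the support grows. This is a contradiction. ∎

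For fixed $m,\kappa,g,\gamma$ and $J$, the iteration thus inherits the approximability of $\mathcal E$. If the best error with $N$ common coordinates is $O(N^{-\alpha})$, the support has size $O(\varepsilon^{-1/\alpha})$. If that error decays exponentially, the size is $O(\log(1/\varepsilon))$. If the eigenvectors in $\mathcal E$ have finite support, the size is bounded independently of $\varepsilon$.

The next corollary compares eigenvalue errors directly.

**Corollary 3.6.** *Let $j\in J$, $N\ge m$ and $\delta>0$. As soon as more than*

$$\bigg(256\,m^2+8m\Big(1+\frac1\delta\Big)\Big(\frac{\theta_j^{(0)}}{\lambda_1}\Big)^2\bigg)\frac{\kappa N}{g\gamma^2}$$

*indexes have been selected for $j$, the current Ritz value satisfies*

$$\theta_j^{(k)}-\lambda_m\le(1+\delta)\inf_{|T|=N}\sum_{i=1}^m\big(\nu_i(T)-\lambda_i\big),$$

*where $\nu_i(T)$ is the $i$th Ritz value in $\ell^2(T)$. In particular, let $J=\{1\}$ and $\theta_1^{(0)}<\lambda_2=\Lambda$. Then $m=1$, and the ground state error is at most $1+\delta$ times the error of any set of $N$ coordinates.*

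*Proof.* Fix $T$ and take any $\vartheta>\lambda_m+(1+\delta)\sum_i(\nu_i-\lambda_i)$. Then $\vartheta>\nu_m$, and

$$\varphi\ge1-\sum_i\frac{\nu_i-\lambda_i}{\vartheta-\lambda_i}\ge\frac\delta{1+\delta}.$$

Part 2 of Theorem 3.1 and the monotonicity of the Ritz values give $\theta_j^{(k)}<\vartheta$. Now take the infimum over $\vartheta$ and $T$. ∎

Finally, we bound all Ritz values of a block without any condition on the distances between $\lambda_1,\dots,\lambda_s$.

**Corollary 3.7.** *Let $J=\{1,\dots,s\}$ and $m=s$, so that $\theta_s^{(0)}<\Lambda\le\lambda_{s+1}$. Let $0<\varepsilon\le1$, and suppose that some set $T$ of $N\ge s$ indexes satisfies*

$$\sum_{i=1}^s\Big(1-\frac{\lambda_i}{\nu_i(T)}\Big)\le\frac{g\lambda_1}{6\lambda_s}\,\varepsilon^2 .$$

*Then Algorithm 1 stops after adding at most $264\,s^3\kappa N/(g\gamma^2)$ indexes, and its final Ritz values satisfy*

$$\lambda_i\le\theta_i\le(1+s\kappa\varepsilon^2/g)\,\lambda_i,\qquad i=1,\dots,s .$$

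*Proof.* Adjoints and operator inequalities refer to the inner product $a$. Put $C=A^{-1}M-\Lambda^{-1}I$, so that $C\le CP$. Taking traces over the span of the first $s$ Ritz vectors in $\ell^2(T)$ gives

$$\sum_i\Big(\frac1{\nu_i}-\frac1\Lambda\Big)\le\sum_i\Big(\frac1{\lambda_i}-\frac1\Lambda\Big)\big(1-\sigma_i(T)^2\big).$$

Since $1/\lambda_i-1/\Lambda\ge g/\lambda_s$, the hypothesis yields $\sum_i\sigma_i(T)^2\le\varepsilon^2/6$. So Corollary 3.5 applies.

The final error bound is of Lehmann's type [12]. Let $V$, $R$ and $\Theta=\operatorname{diag}(\theta_i)$ belong to the last step. Put $\Gamma=\Theta^{-1}-\Lambda^{-1}I\ge g\Theta^{-1}$. The form $a(u,Cu)$ has positive index $s$ and is positive definite on $\operatorname{span}\{V\}$, with Gram matrix $\Gamma$. It is therefore nonpositive on the orthogonal complement of this space with respect to the same form. This means that

$$C\le(CV)\,\Gamma^{-1}(CV)^* .$$

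We have $CV=V\Gamma-A^{-1}R\Theta^{-1}$, $V^TR=0$ and $R^TA^{-1}R\le s\kappa\varepsilon^2I$. The nonzero eigenvalues of the right-hand side are thus the eigenvalues of

$$\Gamma+\Gamma^{-1/2}\Theta^{-1}R^TA^{-1}R\,\Theta^{-1}\Gamma^{-1/2}\le\Gamma+\frac{s\kappa\varepsilon^2}g\,\Theta^{-1}.$$

The min-max principle gives $1/\lambda_i\le(1+s\kappa\varepsilon^2/g)/\theta_i$. ∎

## 4. Examples

Both examples use selected CI with $s=1$. They rest on an embedding of a linear system into an eigenproblem.

Let $B$ be a symmetric positive definite matrix with extreme eigenvalues $\beta_-\le\beta_+$, and let $w$ be a vector. Add one further index $0$ and write $u=(u_0,u')$. For $\mu>0$ and small $\tau>0$ define

$$M=I,\qquad(u,Au)=\mu\|u\|^2+\big(u'-\tau u_0w,\;B(u'-\tau u_0w)\big).$$

The normalization in (2.1) does not affect the selection and is omitted. The smallest eigenvalue is $\lambda_1=\mu$, with eigenvector $(1,\tau w)$. By interlacing, $\lambda_2\ge\Lambda:=\mu+\beta_-$, so $m=1$.

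We start from $S_0=\{0\}$, which gives $\theta^{(0)}=\mu+O(\tau^2)$. As $\tau\to0$,

$$\kappa\to\frac{\mu+\beta_+}\mu,\qquad g\to\frac{\beta_-}{\mu+\beta_-}. \tag{4.1}$$

For $S=\{0\}\cup S'$, let $w_{S'}$ be the $B$-orthogonal projection of $w$ onto $\ell^2(S')$. The Ritz value in $\ell^2(S)$ is $\mu+O(\tau^2)$. The Ritz vector, scaled to $u_0=1$, therefore has $u'=\tau w_{S'}+O(\tau^3)$. Outside $S$ its residual is proportional to

$$B(w-w_{S'})+O(\tau^2). \tag{4.2}$$

The residual is nonzero until $S'$ contains the support of $w$. We fix $B$ and $w$ first, then choose $\tau$ small, and finally choose $\varepsilon>0$ so small that the iteration cannot stop before that point.

**Example I: Sharpness of the support bound.** The construction is similar in spirit to lower bounds for orthogonal matching pursuit; compare [15]. Take an integer $p\ge\gamma^{-2}$ and put $b=1/(3\gamma p)$. Let $B$ be the direct sum of $N$ copies of

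$$\begin{pmatrix}2pb^2&b\mathbf 1^T\\ b\mathbf 1&I_p\end{pmatrix},\qquad\mathbf 1=(1,\dots,1)^T\in\mathbb R^p .$$

Let $w$ equal $1$ at the first index of each block and $0$ elsewhere. The ground state has $N+1$ nonzero entries. We call the other $Np$ indexes superfluous.

Suppose that $S'$ contains $l$ superfluous indexes of a block, but not its first index. Then $B(w-w_{S'})$ equals $(2p-l)b^2$ at the first index and $b$ at each remaining superfluous index. Since $2\gamma pb^2=2b/3<b$, the largest superfluous entry of (4.2) satisfies (2.3). Hence there is a run that selects all $Np$ superfluous indexes first. For $\gamma=1$ every run does so.

The extreme eigenvalues of $B$ are those of a $2\times2$ matrix with determinant $pb^2=1/(9\gamma^2p)$ and trace $1+2pb^2\le11/9$. Thus $\beta_+/\beta_-<14\gamma^2p$. For any $\mu\in[\beta_-,\beta_+]$, the limit of $\kappa/g$ in (4.1) is at most $4\beta_+/\beta_-<56\gamma^2p$. For small $\tau$ the number of selections is therefore at least

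$$Np\ge\frac1{112}\,\frac{\kappa(N+1)}{g\gamma^2}.$$

Theorem 3.1, with $T$ the support of the ground state, gives the same expression with $264$ in place of $1/112$. By varying $\mu$, the growth can be placed in either $\kappa$ or $1/g$.

**Example II: Doubling the support.** Implementations often enlarge the support by a fixed factor in each step [8]. Replace (2.3) by the rule that the $|S_k|$ largest residual entries are selected. Put $p=2^N$ and $b=1/(2\sqrt p)$, and let $B$ be the direct sum of $N$ copies of

$$\begin{pmatrix}1&b\mathbf 1^T\\ b\mathbf 1&I_p\end{pmatrix}.$$

Then $\beta_-=1/2$ and $\beta_+=3/2$. With $\mu=1/2$, (4.1) gives $\kappa\to4$ and $g\to1/2$. Let $w$ equal $(b/2)^l$ at the first index of the $l$th block and $0$ elsewhere.

The vector $B(w-w_{S'})$ vanishes on each block whose first index has been selected. On an untouched block $l$ it equals $(b/2)^l(1,b,\dots,b)$, and all these entries exceed those of the later blocks. By induction, step $k$ selects $2^k$ indexes from block $k+1$, including its first index, and none from any other block.

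The final support therefore has $2^N$ elements, although the ground state has only $N+1$ nonzero entries. With the threshold rule (2.3) and fixed $\gamma$, the same problem requires only $O(N)$ indexes.

## 5. Conclusion

With a relative selection threshold and sufficiently accurate inner solves, sparse block steepest descent and selected CI use at most a fixed multiple of the number of coordinates needed to approximate the eigenvectors below $\Lambda$. In the residual estimate this multiple depends on the condition number, the threshold, the margin $g$ and the number of these eigenvectors. It does not depend on how their eigenvalues are clustered. For the ground state and a start below $\lambda_2$, the eigenvalue error of the best $N$ coordinates is matched up to any fixed factor larger than one with $O(N)$ coordinates.

The estimates count indexes, not iteration steps or arithmetic operations. From an arbitrary start they guarantee small residuals, but not that the eigenvalues found are the smallest ones. The order $\kappa N/(g\gamma^2)$ is sharp for $m=1$. Whether the factor $m^2$ can be reduced remains open.
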